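# An Inner Approximation Method without Vertex Explosion for a Reverse Convex Programming Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function over a closed convex set from which the interior of a compact convex set $X\subset R^n$ has been removed. An inner approximation method solves one convex subproblem for every vertex of the polar of every approximating polytope. We show that, for $n\ge10$, the existing method can need order $\varepsilon^{-(n+1)(n-3)/16}$ subproblems to reach a tolerance $\varepsilon$, in the worst case over $X$ and its defining function. We then give a method in which each cut creates and deletes a bounded number of vertices, and which solves $O(\varepsilon^{-(n-1)/2})$ convex programs in total. The constants depend only on $n$, and $X$ need not be smooth. No inner approximation method has a better worst-case order. If $X$ has a $C^2$ boundary of positive curvature, the first $k$ iterations need only $O(k)$ convex programs.

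**Keywords:** Global Optimization, Reverse Convex Programming Problem, Inner Approximation Method, Vertex Enumeration, Exact Penalty Parameter

## 1 Introduction

This paper concerns the cost of minimizing a convex function over $Y\setminus\operatorname{int}X$, where $Y$ is closed and convex and $X$ is compact and convex. Yamada, Tanino and Inuiguchi [13] solve this problem by approximating $X$ from inside by polytopes $S_1\subset S_2\subset\cdots$. Adding a point to $S_k$ cuts the polar polytope $S_k^\circ$, and every vertex created by the cut requires a convex subproblem. In [14], the same authors prove the existence of an exact penalty parameter, so that these subproblems can be made unconstrained.

The number of subproblems is left uncontrolled. A polytope defined by $k$ inequalities can have order $k^{\lfloor n/2\rfloor}$ vertices (McMullen [11]), and the growth of the vertex set is a long-standing obstacle for inner and outer approximation (Chen, Hansen and Jaumard [5], Horst and Tuy [8]). The convergence rates known for related schemes count iterations rather than vertices (Kamenev [10], Pirani [12]). Efremov and Kamenev [6] bound the number of facets when a smooth, positively curved body is approximated uniformly. For a general convex body and a given $\varepsilon$, Arya, Arya, da Fonseca and Mount [1] construct an $\varepsilon$-approximating polytope with $O(\varepsilon^{-(n-1)/2})$ faces. An optimization method needs more: its polytopes are nested, the objective function dictates where they are refined, and the facets of all intermediate polytopes must be paid for.

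We show that the optimal order can be attained under these requirements. Before a point is added, we examine the facets that it would create or destroy. If one of them cuts off too large a part of $X$, that part is refined first. The results are as follows.

1. For every $X$, each cut creates and deletes a number of vertices bounded in terms of $n$ (Theorem 5.1).
2. For every $X$, the method reaches tolerance $\varepsilon$ after $O(\varepsilon^{-(n-1)/2})$ convex programs, auxiliary ones included (Theorem 5.2). This order is optimal among inner approximation methods (Theorem 3.1). The method of [13], with a steeply scaled constraint function, can need an exponent of about $n^2/16$ (Theorem 3.2).
3. If the boundary of $X$ is $C^2$ with positive curvature, the average number of convex programs per iteration is bounded (Theorem 5.3).

We also obtain a nested, bounded-degree form of the theorem of [1] (Corollary 5.1).

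Several ideas come from earlier work. Refining coarse regions first is the principle of sparse Voronoi refinement (Hudson, Miller and Phillips [9]). Packing symmetric sets into caps goes back to Ewald, Larman and Rogers [7] and Bárány and Larman [3]. Counting large caps in the body and small caps by polarity is the strategy of [1]. The charging argument for Theorem 5.3 is adapted from Binev, Dahmen and DeVore [4].

Section 2 states the problem. Section 3 recalls the existing method and proves the lower bounds. Section 4 presents the new method, and Section 5 counts its subproblems. Section 6 combines it with a fixed penalty parameter.

We write int, bd, co and vol for interior, boundary, convex hull and volume, and $U$ for the Euclidean unit ball. The vertex set of a polytope $S$ is $V(S)$, and $A^\circ=\{u:\langle u,x\rangle\le1\ \forall x\in A\}$. A *cap* of a convex body is its intersection with a closed halfspace. We put $t^+=\max\{0,t\}$. The notation $a\lesssim b$ means $a\le cb$ with $c$ depending only on $n$.

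## 2 A Reverse Convex Programming Problem

Let $n\ge2$. The problem is

$$(RCP)\quad\text{minimize } f(x)\quad\text{subject to } x\in Y\setminus\operatorname{int}X,$$

where $f:R^n\to R$ is convex and $X$ is compact. We assume:

- **(A1)** The problem is feasible.
- **(A2)** The sublevel sets of $f$ are compact.
- **(A3)** $X=\{x:p(x)\le0\}$ and $Y=\{x:r_j(x)\le0,\ j=1,\dots,t_Y\}$, where $p$ and the $r_j$ are finite convex functions, and each system has a Slater point.
- **(A4)** $0\in\operatorname{int}X$.

The regularity condition of [14] is needed only in Section 6:

- **(A5)** If $u\neq0$ is an outer normal of $X$ at $x\in Y\cap\operatorname{bd}X$, then $\{y:\langle u,y-x\rangle\ge0\}$ meets $\operatorname{int}Y$.

Let $\sigma(v)=\max_{x\in X}\langle v,x\rangle$ be the support function of $X$, and let $\gamma(x)=\max_{u\in X^\circ}\langle u,x\rangle$ be its gauge. Put

$$\chi=\max_{v\ne0}\frac{\sigma(v)+\sigma(-v)}{\sigma(v)}.$$

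## 3 The Number of Subproblems of an Inner Approximation Method

### 3.1 Relaxed Problems and Algorithm IA

Let $S\subset X$ be a polytope with $0\in\operatorname{int}S$. Every feasible point satisfies $\langle v,x\rangle\ge1$ for some $v\in V(S^\circ)$. Hence a lower bound for $\min(RCP)$ is given by the least optimal value, over $v\in V(S^\circ)$, of

$$(SP(v))\quad\text{minimize } f(x)\quad\text{subject to } x\in Y,\ \langle v,x\rangle\ge1.$$

An infeasible subproblem has value $+\infty$. The following is the algorithm of [13], supplemented with a tolerance $\varepsilon\in(0,1)$.

**Algorithm IA**

**Initialization.** Choose a simplex $S_1\subset\operatorname{int}X$ with $0\in\operatorname{int}S_1$. Set $k=1$.

**Step 1.** Solve $(SP(v))$ for each $v\in V(S_k^\circ)$ not treated before. Let $v^k\in V(S_k^\circ)$ have the least optimal value, and let $x(k)$ solve $(SP(v^k))$.

**Step 2.**

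a. Stop if $x(k)\notin\operatorname{int}X$ or
$$\sigma(v^k)-1\le\varepsilon\,(\sigma(v^k)+\sigma(-v^k)).\tag{1}$$

b. Otherwise, let $z^k$ solve
$$\text{minimize }\max\{p(x),\,1-\langle v^k,x\rangle\}\quad\text{over }x\in R^n.\tag{2}$$
Set $S_{k+1}=\operatorname{co}(S_k\cup\{z^k\})$, increase $k$ by one, and return to Step 1.

At termination, $x(k)\in Y$ and $f(x(k))\le\min(RCP)$. Moreover, $x(k)+\varepsilon(X-X)$ is not contained in $\operatorname{int}X$. Thus $x(k)$ is within distance $\varepsilon\operatorname{diam}X$ of satisfying the reverse convex constraint.

By an *inner approximation method* we mean this scheme with any rule in Step 2b that enlarges $S_k$ to a polytope in $X$. An example is the *boundary rule*, which adds an extreme point of $X$ maximizing $\langle v^k,\cdot\rangle$.

### 3.2 Lower Bounds

**Lemma 3.1** *Let $f=\gamma$, $X\subset Y$ and $\chi\varepsilon<1$. When an inner approximation method stops, $(1-\chi\varepsilon)X\subset S_k$.*

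**Proof.** The value of $(SP(v))$ is $1/\sigma(v)$. Hence $v^k$ maximizes $\sigma$ over $V(S_k^\circ)$, and $X\subset\sigma(v^k)S_k$. Either stopping test gives $1-1/\sigma(v^k)\le\chi\varepsilon$. □

**Theorem 3.1** *Let $X=U$, $Y=3U$, $f(x)=\|x\|$ and $\varepsilon<1/4$. Every inner approximation method solves $\gtrsim\varepsilon^{-(n-1)/2}$ subproblems before stopping.*

**Proof.** The caps cut off by the facets of $S_k$ cover the unit sphere. At termination each has height at most $2\varepsilon$, so it covers area $\lesssim\varepsilon^{(n-1)/2}$. □

**Theorem 3.2** *Let $n\ge10$. For every sufficiently small $\varepsilon$, there are an instance satisfying (A1)–(A5), with $\frac14U\subset X\subset2U$, and an initial simplex, for which the boundary rule solves*
$$\gtrsim\varepsilon^{-(n+1)(n-3)/16}$$
*subproblems before stopping. The same holds for Algorithm IA if $p=M(\gamma-1)$ with $M$ sufficiently large and $z^k$ is an extreme point of the solution set of (2).*

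For $n\ge10$, this exponent exceeds $(n-1)/2$.

**Proof.** Let $m$ be an integer nearest to $(n-1)/4$, and let $j=n-1-2m$. Then
$$\frac{jm}2=\frac{(n-1)^2}{16}-\Big(m-\frac{n-1}4\Big)^2\ge\frac{(n+1)(n-3)}{16}.$$
Write $x=(a,b,c)\in R^{j+1}\times R^{2m-1}\times R$. Choose $N\gtrsim\varepsilon^{-j/2}$ unit vectors $a_i$ with $\langle a_i,a_l\rangle\le1-10\varepsilon$ for $i\ne l$. Choose distinct $t_i\in(0,1/2)$, and set
$$b_i=(t_i,\dots,t_i^{2m-1}),\qquad c_i=-t_i^{2m},\qquad y_i=(a_i,b_i,c_i).$$
The linear functions $\lambda_i(x)=\langle a_i,a\rangle$ satisfy
$$(1-9\varepsilon)\lambda_i(y_i)>\max\{1/2,\lambda_i(y_l)\}\qquad(l\ne i).\tag{3}$$

Let $I$ be a set of $m$ indices. Expanding $-\prod_{i\in I}(t-t_i)^2$ gives an affine function with positive coefficient of $c$ that vanishes at $y_i$ for $i\in I$ and is negative at the other $y_l$. The points $y_i$, $i\in I$, are affinely independent, so such a function still exists after a small perturbation of the points. Inequality (3) also persists, with the $\lambda_i$ unchanged. We may therefore assume that no $n+1$ of the $y_i$ lie in a hyperplane.

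Now $\operatorname{co}\{y_i\}$ is simplicial. The outer normals of a face are generated by those of the facets containing it. Hence any $m$ of the points lie in a facet defined by an inequality $c\le\psi(a,b)$ with $\psi$ affine. There are at least $\binom Nm/\binom nm\gtrsim\varepsilon^{-jm/2}$ such facets.

Fix a polytope $Q$ with $\frac14U\subset Q\subset\frac12U$, and take $S_1\subset\operatorname{int}Q$. For small $\eta>0$, put
$$x_i=(a_i,b_i,1+\eta c_i),\qquad X=\operatorname{co}(Q\cup\{x_1,\dots,x_N\}),\qquad Y=3U,\qquad f=\gamma.$$
Then $X\subset 2U$, $\chi\le9$, and (A1)–(A5) hold. Each of the above facets gives a facet $c\le1+\eta\psi(a,b)$ of $X$. It contains exactly $n$ of the $x_i$, and its inequality is strict on $Q$.

The boundary rule adds vertices of $X$. For $p=M(\gamma-1)$, the solution set of (2) is the face of $X$ exposed by $v^k$, multiplied by $(M+1)/(M+\sigma(v^k))$. This factor is at most one. It tends to one as $M\to\infty$, uniformly in $k$, because $v^k\in S_1^\circ$.

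By Lemma 3.1 and (3), neither method can stop until it has added a multiple of every $x_i$. The final polytope is then the convex hull of a subset of $Q$ and points $\theta_ix_i$, with all $\theta_i$ equal or arbitrarily close to one. All the simplicial facets just described persist, and each requires a subproblem. □

## 4 An Inner Approximation Method Using Graded Cuts

### 4.1 Estimation of the Size of a Cap

For $v$ with $\sigma(v)>1$, define
$$C(v)=\{x\in X:\langle v,x\rangle\ge1\},\qquad \ell_v(x)=\frac{\sigma(v)-\langle v,x\rangle}{\sigma(v)-1}.$$
Then $\ell_v\ge0$ on $X$, and $C(v)=\{x\in X:\ell_v(x)\le1\}$ has nonempty interior.

We construct a simplex in $C(v)$ by $2n+1$ convex programs with linear objectives, breaking ties by any fixed rule. Let $q_0$ maximize $\langle v,\cdot\rangle$ over $X$. For $i=1,\dots,n$, choose $e_i\neq0$ orthogonal to $q_1-q_0,\dots,q_{i-1}-q_0$, and let $q_i$ maximize $|\langle e_i,x-q_0\rangle|$ over $C(v)$. Let $T(v)=\operatorname{co}\{q_0,\dots,q_n\}$. Denote its barycenter by $w(v)$ and its volume by $\tau(v)$. Put
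$$\kappa=2^nn!,\qquad\beta=\frac1{2n+2},\qquad L=\max\{2\kappa\beta^{-n},\,2^{n(n+1)/2}\}.$$

**Lemma 4.1** *The cap $C(v)$ lies in a parallelotope $\Pi(v)$ of volume $\kappa\tau(v)$. In particular, $\tau(v)\le\operatorname{vol}C(v)\le\kappa\tau(v)$.*

**Proof.** Let $d_i=|\langle e_i,q_i-q_0\rangle|>0$ and $\Pi(v)=\{x:|\langle e_i,x-q_0\rangle|\le d_i\ \forall i\}$. The matrix $(\langle e_i,q_l-q_0\rangle)$ is triangular. Hence $n!\,\tau(v)\,|\det(e_1,\dots,e_n)|=\prod_i d_i$, which gives the stated volume. □

### 4.2 An Inner Approximation Algorithm Using Graded Cuts

The following recursive procedure modifies a current polytope $S$. For $z\in\operatorname{int}X$, let
$$W(z)=\{u\in V(S^\circ)\cup V((S\cup\{z\})^\circ):\langle u,z\rangle\ge1\}.$$
This set contains every polar vertex that adding $z$ would create or delete.

**Procedure Annex$(v,x)$**, for $v\in S^\circ$ with $\sigma(v)>1$, and $x\in C(v)$

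**Initialization.** Set $z=\frac12(x+w(v))$.

**Step 1.** Evaluate $\tau(u)$ for the elements $u\in W(z)$, one at a time. As soon as $\tau(u)>L\tau(v)$, call Annex$(u,z)$ and then restart Step 1 with the updated $S$. If there is no such $u$, go to Step 2.

**Step 2.** Replace $S$ by $\operatorname{co}(S\cup\{z\})$ and return.

**Algorithm IA-G** is Algorithm IA with Step 2b replaced by the following.

b. Otherwise, set $S=S_k$ and call Annex$(v^k,w(v^k))$. Let $S_{k+1}$ be the resulting polytope, increase $k$ by one, and return to Step 1.

An execution of Step 2 of Annex is a *cut*, after which $z$ is said to be *annexed*. For the point $z$ generated by Annex$(v,x)$, write
$$v_z=v,\qquad\ell_z=\ell_v,\qquad s(z)=\tau(v),\qquad E_z=\beta\,(T(v)-T(v)).$$
We call $s(z)$ the *size* of $z$. The set $E_z$ is convex and symmetric about the origin.

**Lemma 4.2** *Every generated point $z$ has the following properties.*

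(i) *$z+E_z\subset C(v_z)$, $\ \ell_z(z)\le1-\beta$, and $\beta^ns(z)\le\operatorname{vol}E_z\le\kappa s(z)$.*

(ii) *If $a$ is affine and nonnegative on $X$, then $|a(z+e)-a(z)|\le a(z)$ for $e\in E_z$.*

(iii) *If $z\in C(u)$, then $s(z)\le L\tau(u)$.*

(iv) *If a convex set $G$ contains $z+E_z$ and $\operatorname{vol}G\le R\operatorname{vol}E_z$, then $G\subset z+2^{n+1}R\,E_z$.*

**Proof.** (i) Write $T=T(v_z)$ and $w=w(v_z)$. Barycentric coordinates show that $w+(T-T)/(n+1)\subset T$. Hence $z+E_z\subset\frac12(x+T)\subset C(v_z)$. Since $\ell_z(q_0)=0$, we have $\ell_z(w)\le n/(n+1)$, so $\ell_z(z)\le1-\beta$. The volume bounds follow because $E_z$ contains a translate of $\beta T$, and from Lemma 4.1.

(ii) Both $a(z+e)$ and $a(z-e)$ are nonnegative.

(iii) The cap $C(u)$ contains half of $z+E_z$. Thus $\kappa\tau(u)\ge\beta^ns(z)/2$.

(iv) Let $z+te\in G$ with $e\in\operatorname{bd}E_z$ and $t>0$. By convexity, $G$ contains $z+ie+\frac12E_z$ for $i=0,\dots,\lfloor t/2\rfloor$. These sets have disjoint interiors, so $2^{-n}t/2\le R$. □

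By (i), $z\in\operatorname{int}X$. Every $u\in W(z)$ therefore satisfies $u\in S^\circ$, $\sigma(u)>1$ and $z\in C(u)$, so the recursive calls are legitimate.

**Lemma 4.3** *If $y$ is annexed before $z$, then*
$$\ell_z(y)\ge1.\tag{4}$$
*The sets $A_z=z+\frac\beta2E_z$, for annexed $z$, are pairwise disjoint. Every call of Annex terminates.*

**Proof.** At the start of the call generating $z$, we have $v_z\in S^\circ$. Every point annexed by a nested call has size greater than $L\tau(v_z)$, so it lies outside $C(v_z)$ by Lemma 4.2(iii). Hence $v_z\in S^\circ$ until $z$ itself is annexed. This proves (4).

By Lemma 4.2(i), (ii) and (4), we have $\ell_z\ge1-\beta/2$ on $A_y$, whereas $\ell_z\le(1+\beta/2)(1-\beta)<1-\beta/2$ on $A_z$. Thus these sets are disjoint.

Sizes grow by a factor greater than $L$ at each level of recursion and never exceed $\operatorname{vol}X$. The depth below a given call is therefore bounded. If that call did not terminate, a deepest nonterminating call would make infinitely many terminating calls. These would annex infinitely many points with sizes bounded away from zero. This is impossible, because the $A_z\subset X$ are disjoint and $\operatorname{vol}A_z\gtrsim s(z)$. □

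Consequently, every generated point is eventually annexed. The point generated by the outermost call of iteration $k$ cuts off $v^k$. We call it the *root* of all points annexed in that iteration, itself included.

## 5 The Number of Subproblems of Algorithm IA-G

The theorems of this section do not use $f$ or $Y$. They remain valid if $v^k$ is any vertex of $S_k^\circ$ violating (1). They therefore apply equally to outer approximation of $X^\circ$ under an arbitrary rule for selecting the vertex to be cut off.

### 5.1 The Number of Vertices Changed by a Cut

**Lemma 5.1** *At any time after $y$ has been annexed, if $u\in S^\circ$ and $\langle u,y\rangle=1$, then $\operatorname{vol}C(u)\le n\kappa L\,s(y)$.*

**Proof.** Let $S'$ be the polytope just after $y$ was annexed. Since $S'\subset S$, the point $u$ lies in the face $\{u'\in(S')^\circ:\langle u',y\rangle=1\}$. By Carathéodory's theorem, it is a convex combination of at most $n$ vertices $u_i$ of that face. Each passed the final test in Step 1, so $\tau(u_i)\le Ls(y)$. Now use $C(u)\subset\bigcup_iC(u_i)$ and Lemma 4.1. □

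Call an annexed point $y$ a *neighbor* of a generated point $z$ if some cap $C(u)$ contains both and
$$\operatorname{vol}C(u)\le n\kappa L\min\{s(y),s(z)\}.\tag{5}$$

**Lemma 5.2** *Over the entire run, each generated point has at most $D_0$ neighbors, where $D_0$ depends only on $n$.*

**Proof.** Let $y$ be a neighbor of $z$, with cap $C(u)$. Lemma 4.2(iii) and (5) give $s(z)\le L\tau(u)\lesssim s(y)$. Hence $\operatorname{vol}A_y\gtrsim\operatorname{vol}E_z$.

Let $G=\{x\in X:\ell_u(x)\le2\}$. By Lemma 4.2(ii), $G$ contains both $y+E_y$ and $z+E_z$. Contracting $G$ by the factor $1/2$ towards a zero of $\ell_u$ in $X$ maps it into $C(u)$. Therefore
$$\operatorname{vol}G\le2^n\operatorname{vol}C(u)\lesssim\operatorname{vol}E_z.$$
By Lemma 4.2(iv), $A_y\subset G\subset z+RE_z$, with $R$ depending only on $n$. The sets $A_y$ are disjoint, so comparing volumes proves the lemma. □

**Theorem 5.1** *There is a number $D$, depending only on $n$, with the following properties.*

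(i) *Each cut creates and deletes at most $D$ vertices of $S^\circ$ in total.*

(ii) *Each annexed point lies in at most $D$ facet hyperplanes during the entire run.*

(iii) *If the first $k$ iterations make $N$ cuts, they solve $\lesssim N+1$ convex programs, including those that compute $\sigma$ and $T$.*

**Proof.** Put $D=\binom{D_0+n+2}{n}$. Consider any execution of Step 1 for a point $z$, and let $u\in W(z)$ satisfy $\tau(u)\le Ls(z)$. Being a vertex, $u$ is determined by $n$ independent equations $\langle u,y\rangle=1$. Each $y$ here is a vertex of $S_1$, the point $z$, or a previously annexed point. In the last case $y$ is a neighbor of $z$: the cap $C(u)$ contains both, and (5) follows from Lemmas 4.1 and 5.1.

Thus $W(z)$ has at most $D$ elements with $\tau(u)\le Ls(z)$. When $z$ is annexed, all its elements are of this kind, which proves (i).

If a facet contains an annexed point $y$, every other annexed point in it is a neighbor of $y$ by Lemma 5.1. The same count gives (ii).

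Each execution of Step 1 of Annex evaluates at most $D+1$ simplices. It ends with a recursive call or a cut, and each call makes one cut of its own. There are thus at most $2N$ executions. By (i), at most $n+1+DN$ problems $(SP(v))$ occur. The test (1) costs two programs in each of at most $N+1$ iterations. □

### 5.2 The Number of Cuts

It remains to show that the recursion does not make too many cuts. We use two known facts.

- The Blaschke–Santaló inequality gives $\operatorname{vol}E\cdot\operatorname{vol}E^\circ\lesssim1$ for every convex body $E\subset R^n$ symmetric about the origin.
- For a convex body $B\subset R^d$ and $t>0$, the union of all caps of volume at most $t\operatorname{vol}B$ has volume at most $c_d\,t^{2/(d+1)}\operatorname{vol}B$. Here $c_d$ depends only on $d$ (Bárány and Larman [3]; see also Bárány [2]).

Comparing volumes in the second fact gives the next lemma.

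**Lemma 5.3** *Suppose that $N$ disjoint sets each have volume at least $c_1t$, and each lies in a cap of a convex body $B\subset R^d$ of volume at most $c_2t$. Then*
$$N\le c\,(\operatorname{vol}B/t)^{(d-1)/(d+1)},$$
*where $c$ depends only on $d$, $c_1$ and $c_2$.*

This counts the points of large size. To count those of small size, we pass to the cone $\mathcal A$ of affine functions that are nonnegative on $X$. We identify $a\in\mathcal A$ with $(a(0),\nabla a)\in R^{n+1}$. Using $(a(z),\nabla a)$ instead does not change volumes. For annexed $z$, define the convex bodies
$$B_z=\{a\in\mathcal A:a(z)\le1\},\qquad A_z^*=\ell_z+\tfrac\beta2B_z.$$

**Lemma 5.4** *The sets $A_z^*$ are pairwise disjoint, $A_z^*\subset B_z$, and*
$$1/s(z)\lesssim\operatorname{vol}A_z^*\le\operatorname{vol}B_z\lesssim1/s(z).$$

**Proof.** Every $a\in A_z^*$ belongs to $\mathcal A$ and satisfies $a(z)\le1-\beta/2$. If $y$ was annexed before $z$, then $a(y)\ge1$ by (4), so $a\notin A_y^*$. This proves the first two assertions.

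For $a\in B_z$, we have $0\le a(z)\le1$, and $\nabla a\in E_z^\circ$ by Lemma 4.2(ii). Hence $\operatorname{vol}B_z\le\operatorname{vol}E_z^\circ\lesssim1/s(z)$.

For the lower bound, put $\Pi=\Pi(v_z)$. Given $x\in X$, let $\lambda=\beta/(1+\ell_z(x))$. Then $\ell_z(z+\lambda(x-z))\le1$, so $\lambda(x-z)\in\Pi-\Pi$. Thus
$$\langle g,x-z\rangle\le1+\ell_z(x)\qquad\text{for } g\in\beta(\Pi-\Pi)^\circ.$$
It follows that $B_z$ contains all the functions
$$x\mapsto\tfrac13\big(t+\ell_z(x)-\langle g,x-z\rangle\big),\qquad1\le t\le2,\quad g\in\beta(\Pi-\Pi)^\circ.$$
Since $\Pi$ is a parallelotope of volume $\kappa s(z)$, these form a set of volume $\gtrsim1/s(z)$. □

**Lemma 5.5** *The roots satisfy*
$$\sum_{y\text{ root}}\frac1{s(y)}\lesssim\frac{\varepsilon^{-n}}{\operatorname{vol}X}.$$

**Proof.** Let $y$ be a root. Since $v_y$ violates (1), its cap contains $q_0+\varepsilon(X-q_0)$. Lemma 4.2(iv), applied to $G=C(v_y)$, therefore gives
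$$c\,\varepsilon(X-X)\subset E_y,$$
with $c>0$ depending only on $n$. Consequently, $B_y$ is contained in
$$\{a:\ 0\le\min\nolimits_Xa\le1,\ \ \nabla a\in(c\varepsilon)^{-1}(X-X)^\circ\}.$$
This set does not depend on $y$. For each gradient, the constant term ranges over an interval of length one. Its volume is therefore $(c\varepsilon)^{-n}\operatorname{vol}(X-X)^\circ\lesssim\varepsilon^{-n}/\operatorname{vol}X$. Now sum the volumes of the disjoint sets $A_y^*$. □

**Lemma 5.6** *For every root $y$ and every $s>0$, the number of points with root $y$ and size less than $s$ is $\lesssim s/s(y)$.*

**Proof.** All these points have size at least $s(y)$. Fix an integer $i\ge0$, and consider those with
$$2^is(y)\le s(z)<2^{i+1}s(y).\tag{6}$$
If $z$ is generated at depth $d$ below $y$, then $s(z)\ge L^ds(y)$. Since $L\ge2^{n(n+1)/2}$,
$$2^d\le R,\qquad\text{where } R=2^{2(i+1)/(n(n+1))}.$$

The point generated by a recursive call is the midpoint of its parent and a point of $X$. Hence $a(z)\ge2^{-d}a(y)$ for all $a\in\mathcal A$, and
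$$B_z=\{a\in RB_y:a(z)\le1\}.$$
Thus every such $B_z$ is a cap of the single convex body $RB_y\subset R^{n+1}$.

Apply Lemma 5.3 to this body and the sets $A_z^*$, with $t=1/(2^is(y))$. By Lemma 5.4, the number of points satisfying (6) is
$$\lesssim(R^{n+1}2^i)^{n/(n+2)}\le2^{i+1}.$$
Summing over $i$ with $2^is(y)<s$ finishes the proof. □

**Theorem 5.2** *Under (A1)–(A4), Algorithm IA-G stops after $\lesssim\varepsilon^{-(n-1)/2}$ cuts. The total numbers of vertices created and of convex programs solved are also $\lesssim\varepsilon^{-(n-1)/2}$. The constants are independent of $f$, $X$, $Y$ and $S_1$.*

**Proof.** Put $s_*=\varepsilon^{(n+1)/2}\operatorname{vol}X$. Apply Lemma 5.3 to $X$ and the sets $A_z\subset C(v_z)$. The number of points with $2^is_*\le s(z)<2^{i+1}s_*$ is
$$\lesssim\Big(\frac{\operatorname{vol}X}{2^is_*}\Big)^{(n-1)/(n+1)}=2^{-i(n-1)/(n+1)}\,\varepsilon^{-(n-1)/2}.$$
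Summing over $i\ge0$ bounds the number of points of size at least $s_*$.

By Lemmas 5.5 and 5.6, the number of remaining points is
$$\lesssim\sum_{y\text{ root}}\frac{s_*}{s(y)}\lesssim\varepsilon^{(n+1)/2}\varepsilon^{-n}=\varepsilon^{-(n-1)/2}.$$
Every iteration that does not stop makes a cut, so the algorithm terminates. Theorem 5.1 gives the other assertions. □

**Corollary 5.1** *There is a number $K$, depending only on $n$, with the following property. Every convex body $X\subset R^n$ with centroid $0$ contains polytopes $P_0\subset P_1\subset\cdots$, starting from a simplex and adding one point at a time, such that:*

(i) *$(1-Km^{-2/(n-1)})X\subset P_m$ whenever $m\ge1$ and this factor is positive;*

(ii) *each vertex of $P_m$ lies in at most $K$ facets, and each facet has at most $K$ vertices;*

(iii) *$P_m$ and $P_{m+1}$ differ in at most $K$ facets.*

*In particular, $P_m$ has $\lesssim m+1$ faces of all dimensions.*

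**Proof.** Run Algorithm IA-G without stopping, with $f=\gamma$, $Y$ a large ball and $S_1\subset\frac12X$. Let $P_m$ be the polytope after $m$ cuts. Since $0$ is the centroid, $-X\subset nX$, so $\chi\le n+1$. The tolerance affects only the stopping time. Hence Lemma 3.1 and Theorem 5.2 give (i).

By (i), the vertices of $S_1$ become interior points after a bounded number of cuts. Until then, $P_m$ has a bounded number of vertices. Afterwards, (ii) follows from Theorem 5.1(ii) and Lemmas 5.1 and 5.2. Every facet changed by adding $z$ corresponds to an element of $W(z)$, and $|W(z)|\le D$ at that moment. This gives (iii). □

### 5.3 The Case of a Smooth Boundary

For a smooth body, the work is proportional to the number of iterations actually performed. In this subsection, constants may depend on $X$ and $S_1$.

**Theorem 5.3** *Assume that $\operatorname{bd}X$ is $C^2$ with positive Gaussian curvature. Then the first $k$ iterations of Algorithm IA-G make $O(k)$ cuts and solve $O(k)$ convex programs, uniformly in $\varepsilon$.*

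**Proof.** A cap of height $t$ has volume of order $t^{(n+1)/2}$ and diameter $O(\sqrt t)$. Put $\rho(z)=s(z)^{1/(n+1)}$. Then $C(v_z)$ has diameter $O(\rho(z))$ and lies within distance $O(\rho(z)^2)$ of $\operatorname{bd}X$.

Inside a ball of radius $O(\rho)$, the part of $X$ within distance $O(\rho^2)$ of its boundary has volume $O(\rho^{n+1})$. For fixed $R$, the disjointness of the $A_z$ therefore gives
$$\#\{z:\rho\le\rho(z)<2\rho,\ \|z-x\|\le R\rho\}=O(1),\tag{7}$$
uniformly in $x$ and $\rho$.

A recursively generated point and its parent both lie in the cap of the former, and sizes grow geometrically along the recursion. Hence the root $y$ of $z$ satisfies
$$\rho(y)\le\rho(z),\qquad\|y-z\|=O(\rho(z)).\tag{8}$$

Next, let $y$ be the root of iteration $j$, and choose a vertex $x$ of $S_j$ with $\langle v^j,x\rangle=1$. If $x\in V(S_1)$, then $C(v^j)$ contains half of a ball of fixed radius, so $\rho(y)\ge\rho_0$ for a constant $\rho_0>0$. Otherwise $x$ was annexed in an earlier iteration. In that case $s(x)\le Ls(y)$ by Lemma 4.2(iii), and $\|x-y\|=O(\rho(y))$. We can then pass to the root of $x$ and apply (8).

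Starting from $y_0=z$, we thus obtain distinct roots $y_1,y_2,\dots$, the last of which has $\rho\ge\rho_0$, such that
$$\rho(y_{i+1})\le K\rho(y_i),\qquad\|y_{i+1}-y_i\|\le K\rho(y_i)$$
for a constant $K$. Suppose that $\rho(z)\le\rho_0$, and let $m$ be least with $\sum_{i=1}^m\rho(y_i)\ge\rho(z)$. Each of $y=y_1,\dots,y_m$ satisfies
$$\rho(y)\le K\rho(z),\qquad\|y-z\|\le2K\rho(z).\tag{9}$$

Let every root $y$ of the first $k$ iterations pay $\rho(y)/\rho(z)$ to every $z$ satisfying (9). Each point annexed in these iterations with $\rho(z)\le\rho_0$ receives at least one. By (7) and a geometric sum, each root pays $O(1)$ in total. Only $O(1)$ points have $\rho(z)>\rho_0$, by Lemma 4.3. There are therefore $O(k)$ cuts, and Theorem 5.1(iii) applies. □

**Corollary 5.2** *In addition to the assumption of Theorem 5.3, suppose that the optimal solution set $\Omega$ is finite and that, for some $c>0$,*
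$$\operatorname{dist}(x,\operatorname{bd}X)\ge c\operatorname{dist}(x,\Omega)^2$$
*for all $x\in X\cap Y$ with $f(x)\le\min(RCP)$. Then Algorithm IA-G solves $O(1+\log(1/\varepsilon))$ convex programs, with a constant depending on the instance and $S_1$.*

**Proof.** Let $y$ be the root of iteration $k$. Since $x(k)\in C(v^k)$, the assumption places $x(k)$, and hence $y$, within $O(\rho(y))$ of $\Omega$. By (7), each dyadic range of $\rho$ contains $O(1)$ roots. Lemma 5.5 gives $s(y)\gtrsim\varepsilon^n\operatorname{vol}X$, so only $O(1+\log(1/\varepsilon))$ ranges occur. Now apply Theorem 5.3. □

## 6 Graded Cuts with a Fixed Penalty Parameter

Following [13, 14], replace $(SP(v))$ by
$$(SP1(v,\mu))\quad\text{minimize } f(x)+\mu\Big(\sum_jr_j(x)^++(1-\langle v,x\rangle)^+\Big)\quad\text{over }x\in R^n.$$
This problem has a solution by (A2). Let **Algorithm IA-GP** be Algorithm IA-G with these subproblems, a fixed $\mu$, and (1) as its only stopping test. Denote the optimal value of $(SP1(v^k,\mu))$ by $\varphi_k$, and measure infeasibility by
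$$\theta(x)=\sum_jr_j(x)^++(1-\gamma(x))^+.$$
The next lemma is a variant of the exactness result of [14]. We include a proof in the form needed here.

**Lemma 6.1** *Under (A1)–(A5), there is $\mu_0>0$ such that $f+\mu_0\theta\ge\min(RCP)$ on $R^n$.*

**Proof.** Otherwise there are $x_i$ with $f(x_i)+i\theta(x_i)<\min(RCP)$. Choose $u_i\in X^\circ$ with $\langle u_i,x_i\rangle=\gamma(x_i)$. By (A2), along a subsequence $x_i\to\bar x$, $u_i\to\bar u$ and $\theta(x_i)\to0$. Thus $\bar x\in Y$ and $\langle\bar u,\bar x\rangle=\gamma(\bar x)\ge1$.

There is $y\in\operatorname{int}Y$ with $\langle\bar u,y\rangle>1$. If $\gamma(\bar x)>1$, take $y$ near $\bar x$. If $\gamma(\bar x)=1$, use (A5). By (A3), there is then $c>0$ with $r_j(y)\le-c$ for all $j$ and $\langle u_i,y\rangle\ge1+c$ for large $i$.

Put $t=\theta(x_i)/c$. For large $i$, the point $x'=(1-t)x_i+ty$ satisfies $r_j(x')\le0$ and $\langle u_i,x'\rangle\ge1$, so it is feasible. Hence
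$$\min(RCP)\le f(x_i)+\theta(x_i)\,(f(y)-\min f)/c,$$
a contradiction for large $i$. □

**Theorem 6.1** *Assume (A1)–(A5), and let $\mu\ge2\mu_0$. Algorithm IA-GP stops after $\lesssim\varepsilon^{-(n-1)/2}$ convex programs, and at termination*
$$0\le\min(RCP)-\varphi_k\le\mu\chi\varepsilon,\qquad f(x(k))\le\min(RCP),\qquad\theta(x(k))\le2\chi\varepsilon.$$

**Proof.** The count in Theorem 5.2 does not depend on how $v^k$ is selected. An optimal solution of $(RCP)$ has zero penalty for some vertex of $S_k^\circ$, so $f(x(k))\le\varphi_k\le\min(RCP)$. By (1),
$$1-\gamma(x)\le1-\frac{\langle v^k,x\rangle}{\sigma(v^k)}\le\chi\varepsilon+(1-\langle v^k,x\rangle)^+$$
for every $x$. Together with Lemma 6.1, this gives
$$\min(RCP)+\tfrac\mu2\theta(x(k))\le f(x(k))+\mu\theta(x(k))\le\varphi_k+\mu\chi\varepsilon.$$
The remaining bounds follow. □

## 7 Conclusion

In fixed dimension, vertex explosion can be avoided by a suitable choice of cuts. For every compact convex set $X$ with interior, graded cuts change a bounded number of vertices at a time and attain the optimal worst-case order $\varepsilon^{-(n-1)/2}$ in the total number of convex programs. Under (A5), the same count suffices for an objective error $O(\varepsilon)$ with one fixed penalty parameter.

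The constants grow rapidly with $n$, and we make no claim about practical performance. We have bounded the average number of cuts per iteration only for smooth, positively curved $X$. Whether some rule achieves this for every convex body, while retaining Theorems 5.1 and 5.2, is left open.
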